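# Optimal Transition Rates for Probabilistic Timed Automata under Sure Time Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy of a probabilistic timed automaton is sure divergent if time grows without bound on each of its paths. Such a strategy takes finitely many transitions in each time unit, but their number may have to increase as time goes on. We determine how quickly. Take any conjunction of sure and threshold objectives, over reachability and parity conditions, that some sure divergent strategy satisfies. Strategies may randomize, with real probabilities, over finitely many moves at a time. We show that the optimal worst-case number of transitions in $[t,t+1)$ is either bounded, or unbounded but of arbitrarily slow growth, or $\kappa\ln t+O(\ln\ln t)$ for a constant $\kappa>0$. In each case, the total number of transitions up to time $t$ can also be kept to $O(t)$ on all paths. It is decidable which case holds, and $\kappa$ can be computed to any precision. The constant is a rational function of logarithms of algebraic numbers. For one automaton with a single clock and three locations, it is $1/(\ln 6-\ln 2\ln 3/\ln 5)$.

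**Keywords:** Probabilistic timed automata · Time divergence · Multiple objectives · Nonnegative matrices

## 1 Introduction

Timed automata [2] and probabilistic timed automata (PTAs) [15] place no limit on the speed of a controller. Analysis is therefore restricted to strategies under which time diverges. The strongest of the usual restrictions is *sure divergence* [16], which applies to every path, including those of probability zero. Sproston [17] recently combined it with multiple sure and threshold objectives, and observed that infinite memory can then be necessary. The strategy in his example also needs a second unbounded resource: it has to act ever faster.

*Example 1.* The PTA of [17, Example 3] has locations $l_0$ and $l_1$, both with invariant $\mathsf x\le 1$. In $l_0$, the controller may toss a fair coin, and heads resets $\mathsf x$. It may also make a detour through $l_1$, which always resets $\mathsf x$. The objective is that, almost surely, $l_1$ is visited finitely often. The strategy of [17] allows about $t$ tosses at time $t$ before it takes the detour.

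By the Borel–Cantelli lemma, $\log_2t+2\log_2\log_2t$ tosses are enough. On the other hand, each interval $[t,t+1)$ with $t\ge1$ must contain a reset. If only $\log_2t+O(1)$ transitions are allowed there, a detour has conditional probability $\Omega(1/t)$, so almost surely there are infinitely many detours.

We call the number of transitions in $[t,t+1)$ the *burst* at time $t$, and ask how small bursts can be for an arbitrary PTA and multi-objective formula. Strategies are as in [17], except that their probabilities need not be rational. For formulae that are satisfiable under sure divergence, we prove the following (Theorem 1).

1. Optimal bursts are bounded, or unbounded but of arbitrarily slow growth, or $\kappa\ln t+O(\ln\ln t)$. In the last case, $\kappa\ln t+O(1)$ is never enough.
2. These bounds are met by strategies that take $O(t)$ transitions up to time $t$ on every path, with no relaxation of the thresholds.
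3. The case is decidable, and $\kappa$ is computable to any precision.

Example 1 suggests that $1/\kappa$ is the decay rate of a single retry loop. In general it is not. A controller that is running out of transitions can finish the current time unit in a quicker way, at the price of a worse position in the next one. It has to choose the moment of the switch, and $1/\kappa$ then depends nonlinearly on the decay rates of several loops (Example 3).

The closest earlier work concerns sure and probabilistic objectives in finite Markov decision processes (MDPs) and games [1,4,5,6,9,10]. Berthon, Randour and Raskin [6] play a probabilistic strategy under growing deadlines, and fall back on a sure strategy when a deadline is missed. We use their idea, which Doyen and Guha [10] extend to games. Yamauchi and Tei [19] bound the size of optimal finite controllers when these exist. To our knowledge, no earlier work determines how fast the deadlines must grow, and our results are new for finite MDPs as well.

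Example 1 is essentially the law of the longest run of heads [11]. Our general analysis iterates a minimum of nonnegative matrices. For a fixed initial vector, such iterations were studied by Bondarenko [7], following work on maxima such as [20]. Here the entries of the initial vector are exponentially small in the number of iterations. This produces piecewise linear exponents, resembling the value functions of one-clock priced timed games [8,13], which suggested our approach.

## 2 Preliminaries

Operations and inequalities on vectors are entrywise, and $e^{-\infty}=0$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the logarithms of the positive real algebraic numbers.

**Markov Decision Processes.** We write $\Delta(s,a,s')$ for the rational probability that action $a$ leads from state $s$ to state $s'$. If it is positive, $s'$ is a *successor* of the *pair* $(s,a)$. A *strategy* maps each finite path to a distribution over available actions, with finite support and real probabilities. Its *paths* are those in which every step has positive probability.

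We also describe strategies that make private random choices, with finitely many outcomes per step. Conditioning on the visible history turns such a description into a strategy with the same probability measure. By König's lemma, the infinite paths are also the same.

An *end component* (EC) is a nonempty, strongly connected set of pairs whose states include all successors of its pairs. We write $\mathrm{Inf}$ for the set of pairs that a path uses infinitely often.

**Objectives.** An *event* is a reachability condition or a parity condition. The latter holds if the largest priority seen infinitely often is even; priorities are positive integers. A *sure objective* requires an event to hold on all paths of a strategy. A *threshold objective* requires its probability to be at least, or greater than, a given rational. A *multi-objective formula* is a finite conjunction of objectives of both kinds.

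**Known Results.** We use three standard facts.

- **(F1)** Under any strategy of a finite MDP, $\mathrm{Inf}$ is almost surely an EC [3].
- **(F2)** Fix a set of absorbing states in a finite MDP. The distributions on this set induced by strategies that reach it almost surely form a polytope with a computable rational description [12].
- **(F3)** It is decidable whether some labeling of a full tree of finite degree satisfies a given monadic second-order formula. If one does, then a labeling generated by a finite automaton does. These are Rabin's theorems; see [18].

## 3 Probabilistic Timed Automata

We follow the definitions and well-formedness assumptions of [17, Section 3]. A PTA $\mathcal P$ has finitely many locations, clocks and probabilistic edges. In each transition, the strategy picks a delay allowed by the invariant of the current location, and an edge whose guard holds after the delay. The distribution of the edge then selects the clocks to reset and the next location. Events refer to locations.

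**Bursts.** On a path with delays $\delta_0,\delta_1,\dots$, transition $i$ occurs at time $\delta_0+\dots+\delta_i$. For $t\in\mathbb N$, let $B_t$ be the number of transitions that occur in $[t,t+1)$. A *witness* for a formula $\varphi$ is a strategy that satisfies $\varphi$ and has $\sum_i\delta_i=\infty$ on all its paths.

A *budget* is a nondecreasing function $b:\mathbb N\to\{1,2,\dots\}$. A strategy *keeps to* $b$ if there is a constant $c$ such that, on all its paths and for all $t$,
$$B_t\le b(t)+c\qquad\text{and}\qquad B_0+\dots+B_t\le c\,(t+1).$$

**Theorem 1.** *Let $\mathcal P$ be a PTA and $\varphi$ a multi-objective formula that has a witness. With strategies as in Section 2, exactly one of the following holds.*

1. *Some witness keeps to a constant budget.*
2. *Under every witness, $\sup_tB_t=\infty$ with positive probability. For every unbounded budget, some witness keeps to it.*
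3. *There is $\kappa>0$ such that, under every witness, $\limsup_t(B_t-\kappa\ln t)=\infty$ with positive probability. Some witness keeps to a budget $\kappa\ln t+O(\ln\ln t)$.*

*It is decidable which case holds. In the third case, $\kappa$ belongs to $\mathbb K$ and can be computed to any given precision.*

Example 1 falls under the third case, with $\kappa=1/\ln2$. The second case also occurs.

*Example 2.* Take locations $l_0,l_1,l_2$ with invariant $\mathsf x\le1$, and give every edge the guard $\mathsf x=1$. In $l_0$, a fair coin either resets $\mathsf x$ and leads to $l_2$, or changes nothing. There are also resetting edges $l_0\to l_1$, $l_1\to l_2$, $l_2\to l_2$ and $l_2\to l_0$. We require that, almost surely, $l_0$ is visited infinitely often and $l_1$ finitely often. Arbitrarily long runs of tails are then unavoidable. However, the controller can wait in $l_2$ and postpone its $i$-th entry into $l_0$ until the budget exceeds $i$.

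**Reduction to a Finite MDP.** We adapt the tick construction of [17, Section 5]. Add a clock $\mathsf z$, and conjoin $\mathsf z\le1$ to every invariant and $\mathsf z<1$ to every guard. For each location $l$, add a *tick location* $\hat l$ with the same invariant and priorities. Add edges $l\to\hat l$ and $\hat l\to l$ with guard $\mathsf z=1$, the second of which resets $\mathsf z$.

Let $W$ be the $\omega$-regular set of location sequences that satisfy the events of all sure conjuncts, visit tick locations infinitely often, and use infinitely many original edges. An original edge shows as two adjacent non-tick locations.

A witness gives a strategy of the new PTA that satisfies $W$ surely: it picks its move privately and inserts the ticks crossed by the delay. Conversely, suppose that a strategy satisfies $W$ surely. After each history, König's lemma bounds the number of ticks before the next original edge. Contracting the ticks therefore gives a sure divergent strategy of $\mathcal P$ with finite supports.

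Every strategy of a PTA has a counterpart in the finite region-graph MDP that gives each finite region path the same probability, and conversely. This is [17, Lemmas 5, 7 and 8], whose proofs do not use rationality. By König's lemma, the two strategies also have the same infinite region paths.

Let $\mathcal M$ be the product of the region-graph MDP of the new PTA with three components:

- a deterministic parity automaton for $W$;
- flags recording which reachability targets have been visited;
- a register holding the largest priority of the automaton since the previous tick location.

A *tick state* of $\mathcal M$ is one whose location is a tick location, and its priority is the value of the register. All other states have priority $1$. Thus $W$ is the parity condition of $\mathcal M$, and even priorities occur only at tick states. Every threshold event is determined by $\mathrm{Inf}$.

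Visits to tick states cut a path into *rounds* $0,1,2,\dots$. Their lengths are $L_0=B_0+1$ and $L_t=B_t+2$ for $t\ge1$. It therefore suffices to prove Theorem 1 for $\mathcal M$, with $L_t$ in place of $B_t$. A witness is now a strategy that satisfies the parity condition surely and meets the thresholds.

The same product applies to any finite MDP with a sure Büchi objective, whose accepting states act as ticks. Hence Theorem 1 also describes the gaps between accepting states in that setting.

## 4 The Risk of an End Component

We first measure the difficulty of keeping rounds short within one EC, and then derive bounds on the lengths of rounds. The lemmas of this section and the next are proved in the appendix.

Fix an EC $E$ with states $S$ and tick states $T\neq\emptyset$, and regard it as an MDP. Let $N=|S|$, and let $p$ be its least positive transition probability. We write $u_n\approx e^{-nx}$ if
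$$C^{-1}e^{-nx}\le u_n\le n^Ce^{-nx}\qquad\text{for all }n\ge C,$$
where $C\ge2$ is an integer computable from $E$.

Choose a *base* $u^*\in T$. For $u\in T$, consider the task of reaching $u^*$ from $u$ in one or more rounds, each of length at most $n$. Let $h_n(u)$ be the least probability of failing at this task. The *risk* $r_n$ is the minimum of $h_n(u^*)$ over all bases $u^*$. It is a computable rational, since the task is a reachability problem in a finite MDP.

A strategy for the task may *give up*, which counts as failure. It is *brisk* if, after every history, it reaches $T$ or gives up within $N$ further steps with probability at least $p^N$.

**Proposition 1.** *There is a positive $\gamma(E)\in\mathbb K\cup\{\infty\}$ with $r_n\approx e^{-n\gamma(E)}$. The upper bound is met by brisk strategies whose base does not depend on $n$.*

**A Single Round.** For $U\in[0,\infty)^S$, define
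$$F(U)(s)=\begin{cases}U(s)&\text{if }s\in T,\\ \min_a\sum_{s'}\Delta(s,a,s')\,U(s')&\text{otherwise.}\end{cases}$$
Suppose that $U\le1$, with equality outside $T$. Then $F^k(U)$ is the least expected cost when we pay $U(u)$ at the first tick state $u$, or $1$ if none is reached in $k$ steps. It is nonincreasing in $k$. The costs $U(u)$ will stand for the danger of failing in later rounds, so they too are exponentially small.

**Lemma 1.** *Let $x\in[0,\infty]^S$ vanish outside $T$. There is $y\in[0,\infty]^S$ with $F^n(e^{-nx})\approx e^{-ny}$, where the constant $C$ does not depend on $x$. If the finite entries of $x$ are in $\mathbb K$, then so are those of $y$.*

**Several Rounds.** A return to the base can take arbitrarily many rounds. Nevertheless, $|T|$ applications of Lemma 1 determine its exponent.

**Lemma 2.** *For each base there is a nonnegative $x\in(\mathbb K\cup\{\infty\})^T$ with $h_n\approx e^{-nx}$. The upper bound is met by brisk strategies.*

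**Proof of Proposition 1.** Let $\gamma(E)$ be the largest value of $x(u^*)$ in Lemma 2 over all bases $u^*$. Only positivity remains to be shown.

A *tour* plays uniformly random actions of $E$ until it has used every pair and has then reached a prescribed tick state. Let $\eta_n$ be the largest probability, over initial and final tick states, that a tour takes more than $n$ steps. The underlying Markov chain is finite and irreducible, so $\eta_n$ decays exponentially. Since $r_n\le\eta_n$, we have $\gamma(E)>0$. ∎

**Lengths of Rounds.** Call $E$ *forcing* if, from each of its states, some strategy within $E$ reaches $T$ on all paths. In that case $N$ steps suffice.

**Lemma 3.** *Under any strategy of $\mathcal M$, the following hold almost surely on the event $\mathrm{Inf}=E$.*

- *(a) If $E$ is not forcing, then $\sup_tL_t=\infty$.*
- *(b) If $\gamma(E)<\infty$, then $\limsup_t\,(L_t-(\ln t)/\gamma(E))=\infty$.*

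For the upper bounds, suppose that the largest priority in $E$ is even. Fix a state $s_E$ of that priority; it is a tick state. A budget $b$ is *adequate* for $E$ if either $E$ is forcing, or $b$ is unbounded and
$$\sum_t b(t)^C\,e^{-\gamma(E)\,b(t)}<\infty,$$
where $C$ is the constant of Proposition 1.

**Lemma 4.** *Let $b$ be adequate for $E$, and let $\varepsilon>0$. There are a constant $c$ and a strategy within $E$ from $s_E$, which may abort after any positive number of steps, such that:*

- *it aborts with probability at most $\varepsilon$;*
- *every path on which it does not abort has $\mathrm{Inf}=E$;*
- *on every path and for every $j\ge1$, it takes at most $b(j)+c$ steps in its $j$-th round, and at most $cj$ steps in its first $j$ rounds.*

We call such a strategy an *attempt* at $E$.

*Example 3.* Take locations $l_0,l_1,l_2$ with invariant $\mathsf x\le1$, and give every edge the guard $\mathsf x=1$. There are three retry edges. On success, each resets $\mathsf x$ and moves to its target; otherwise it changes nothing.

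| Edge | Source | Target | Probability of success |
|---|---|---|---|
| slow | $l_0$ | $l_0$ | $2/3$ |
| fast | $l_0$ | $l_1$ | $4/5$ |
| back | $l_1$ | $l_0$ | $1/2$ |

There are also resetting edges $l_0\to l_2$, $l_1\to l_2$ and $l_2\to l_0$. We require that $l_2$ is almost surely visited finitely often.

Allow $n$ tries at each integer time, and take $l_0$ as the base. If $j$ of the tries in $l_0$ are fast, it is best to make them last. The probability of failure is then
$$3^{-(n-j)}\bigl(5^{-j}+(1-5^{-j})\,2^{-n}\bigr).$$
Its minimum over $j$ is $\Theta(e^{-\gamma n})$, attained near $j=n\ln2/\ln5$, where
$$\gamma=\ln6-\frac{\ln2\,\ln3}{\ln5}.$$
The base $l_1$ is worse, since it fails with probability at least $2^{-n}$.

Lemma 3 makes no use of priorities, so it applies directly to the ECs of the region-graph MDP that avoid $l_2$. It gives $\kappa\ge1/\gamma$. The strategy just described, with a detour through $l_2$ after each failure, gives $\kappa\le1/\gamma$ by the Borel–Cantelli lemma. Thus $\kappa=1/\gamma=0.758\ldots$, whereas the slow edge alone gives $1/\ln3=0.910\ldots$.

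## 5 Bursts for Multi-objective Formulae

Two difficulties remain. Paths with infinitely many aborted attempts must satisfy the parity condition, and non-strict thresholds must be met exactly. The *outcome* of a strategy is the distribution of $\mathrm{Inf}$. The thresholds are rational linear inequalities on the outcome.

**Frames.** A *frame* $(\mathcal A,\mathcal E)$ consists of:

- a set $\mathcal A$ of pairs of $\mathcal M$ whose states include the initial state and all successors of its pairs;
- a nonempty set $\mathcal E$ of ECs contained in $\mathcal A$, each with even largest priority.

We extend $\mathcal A$ in two ways. For each $E\in\mathcal E$, the MDP $\mathcal A^{\rm jump}$ has an extra action $\mathrm{jump}_E$ at $s_E$, which leads to a uniformly random state of $E$. It represents an aborted attempt. The frame is *viable* if, from each state, $\mathcal A^{\rm jump}$ has a strategy such that:

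- **(V1)** all its paths satisfy the parity condition;
- **(V2)** each of its finite paths extends to one of its finite paths with a further jump.

Both conditions are monadic second-order properties of the tree of finite paths of the strategy. By (F3), viability is decidable, and the strategies can be taken to have finite memory and to randomize uniformly over their supports.

For each $E\in\mathcal E$, the MDP $\mathcal A^{\rm stop}$ instead has an action $\mathrm{stop}_E$ at $s_E$, which leads to a new absorbing state named $E$. Let $\mathrm{Poly}(\mathcal A,\mathcal E)$ be the polytope of distributions on $\mathcal E$ given by (F2).

**Lemma 5.** *Let $\sigma$ be a witness. Let $\mathcal A$ be the set of pairs that it uses, and $\mathcal E$ the support of its outcome. Then $(\mathcal A,\mathcal E)$ is a viable frame, and the outcome lies in the relative interior of $\mathrm{Poly}(\mathcal A,\mathcal E)$.*

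**Lemma 6.** *Let $(\mathcal A,\mathcal E)$ be viable, and let $b$ be adequate for every $E\in\mathcal E$. Each point in the relative interior of $\mathrm{Poly}(\mathcal A,\mathcal E)$ is the outcome of a strategy that satisfies the parity condition surely and keeps to $b$.*

**Proof of Theorem 1.** The three cases exclude each other; to separate the last two, take an unbounded budget that is $o(\ln t)$.

Call a viable frame *successful* if some point in the relative interior of its polytope meets the thresholds. There are finitely many frames, and by (F2) and (F3) we can list the successful ones. By Lemma 5, every witness determines a successful frame, and gives positive probability to each EC of that frame.

If some successful frame has only forcing ECs, Lemma 6 gives the first case. Otherwise, Lemma 3(a) shows that every witness has unbounded bursts with positive probability. Put
$$\kappa=\min_{(\mathcal A,\mathcal E)\text{ successful}}\ \max_{E\in\mathcal E}\ \frac1{\gamma(E)},$$
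and fix a frame that attains the minimum.

If $\kappa=0$, every unbounded budget is adequate for the ECs of this frame. Lemma 6 gives the second case.

If $\kappa>0$, every witness gives positive probability to an EC with $1/\gamma(E)\ge\kappa$. Lemma 3(b) gives the lower bound of the third case. For the upper bound, let
$$b(t)=\lceil\kappa\ln(t+3)+c\ln\ln(t+3)\rceil .$$
Each EC of the fixed frame has $\gamma(E)\ge1/\kappa$, so the terms of its series are $O(t^{-1}(\ln t)^{C-c/\kappa})$. Hence $b$ is adequate for large $c$, and Lemma 6 applies.

Finally, forcing is decided by an attractor computation. By Proposition 1, $\gamma(E)=\infty$ if and only if $r_C=0$. Otherwise $\gamma(E)\in\mathbb K$, and
$$\Bigl|\gamma(E)+\frac{\ln r_n}{n}\Bigr|\le \frac{C\ln n}{n}\qquad\text{for all }n\ge C.$$
Since $C$ and $r_n$ are computable, we can decide the case and approximate $\kappa$. ∎

## 6 Conclusion

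Whenever a multi-objective formula can be satisfied under sure divergence, it can be satisfied with a bounded average number of transitions per time unit and at most logarithmic bursts. The best coefficient of the logarithm is computable.

Our algorithm enumerates frames, and we have not determined the complexity of the problem. Nor do we claim that $\kappa$ can be compared exactly with a given number, since that involves identities between products of logarithms. The constant refers to the intervals $[t,t+1)$ with integer $t$. Arbitrary unit intervals change the counts by at most a factor of two, and we leave the exact constant for them open.

## 7 Appendix

### 7.1 Two lemmas used in the proof of Lemma 1

In this subsection, the rows $\Delta(s,a,\cdot)$ are nonzero and may sum to less than $1$. A *policy* $\pi$ picks one action per state. We write $P_\pi$ for its matrix, $P_\pi|_D$ for the principal submatrix on $D$, and $\operatorname{sr}$ for the spectral radius. Define
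$$G(x)(s)=\max_a\ \min\{x(s'):\Delta(s,a,s')>0\},$$
and call $x$ *stable* if $G(x)=x$. The first lemma is a decomposition of the kind used in [7,20].

**Lemma 7.** *Let $x\in\mathbb R^S$ be stable. There are a vector $\chi\ge0$, a policy $\pi$ and a vector $w>0$ with the properties below. Here a block is a level set of $(x,\chi)$, and blocks are ordered lexicographically.*

- *(a) No action $\pi(s)$ has a successor in a block below that of $s$. For every block $D$, we have $\operatorname{sr}(P_\pi|_D)=e^{-\chi(D)}$.*
- *(b) If $s$ is in block $D$ and $(s,a)$ has no successor in a lower block, then $\sum_{s'\in D}\Delta(s,a,s')w(s')\ge e^{-\chi(D)}w(s)$.*
- *(c) If $s'$ is in a lower block than $s$, then $p\,w(s')\ge w(s)$.*

*The data $\pi$, $e^{-\chi}$ and $w$ depend only on the ordering of the entries of $x$. They can be computed, with algebraic entries.*

*Proof.* Treat each level set $K$ of $x$ separately. Call an action at a state of $K$ *admissible* if no successor has a smaller value of $x$. By stability, each state of $K$ has an admissible action, and each admissible action has a successor in $K$.

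Start with $R=K$. A *closed choice* is a nonempty set $D\subseteq R$ together with admissible actions $\pi$ on $D$ that have no successor in $R\setminus D$. Let $\lambda$ be the least value of $\operatorname{sr}(P_\pi|_D)$ over closed choices. Take a minimizing choice with $D$ maximal, set $\chi=-\ln\lambda$ on $D$, remove $D$ from $R$, and repeat.

The first $\lambda$ is positive because the rows of $P_\pi|_D$ are nonzero. Each later $\lambda$ is strictly larger than its predecessor. Otherwise the union of the two choices, whose matrix is block triangular, would contradict maximality. The sets $D$ are therefore the blocks, produced from highest to lowest, and (a) holds.

For (b), fix a block $D$, together with the $R$ and $\lambda$ of its stage. Suppose that no $w>0$ on $D$ satisfies the inequalities. Farkas' lemma gives weights $y(s,a)\ge0$ on the pairs concerned such that, with $m(s)=\sum_ay(s,a)$,
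$$\sum_{s,a}y(s,a)\,\Delta(s,a,s')\le\lambda\,m(s')\qquad(s'\in D),$$
and at least one inequality is strict. Let $D_0$ be the support of $m$. A pair of positive weight has no successor in $D\setminus D_0$. Define a matrix on $D_0$ by
$$Y(s,s')=\frac1{m(s)}\sum_ay(s,a)\,\Delta(s,a,s').$$
Then $mY\le\lambda m$ and $mY\ne\lambda m$.

Let $H$ be a bottom strongly connected component of $Y$. Let $\mu$ be its Perron root and $v$ a positive right eigenvector, extended by zero outside $H$. At each $s\in H$, some action of positive weight satisfies $\sum_{s'}\Delta(s,a,s')v(s')\le\mu v(s)$. These actions form a closed choice on $H$ with spectral radius at most $\mu$. Hence $\mu\ge\lambda$. Now
$$\lambda\,mv\ \ge\ mYv\ =\ \mu\,mv+\sum_{s\notin H}m(s)\,(Yv)(s).$$
It follows that no edge of $Y$ enters $H$, and that $mY=\lambda m$ on $H$. Every state of $D_0$ reaches a bottom component, so $D_0$ is a union of such components. Thus $mY=\lambda m$, a contradiction.

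Property (c) follows by rescaling $w$ block by block. The construction uses only the ordering of $x$, comparisons of algebraic numbers, and linear inequalities with algebraic coefficients. ∎

**Lemma 8.** *Take at most $N$ continuous functions on a compact interval, each with finitely many linear pieces, with slopes from a set of size $m$. Assume the following.*

*(∗) At each interior point, among the functions that share any given value, the least right slope is at least the least left slope.*

*Then the interval can be cut into at most $(2N^2+1)^m$ parts, on each of which all the functions are linear.*

*Proof.* We use induction on $m$, the case $m=1$ being clear. After subtracting a common linear function, the least slope in the set is $0$, so all the functions are nondecreasing. Let $V$ be the set of their initial values.

If a function is constant on a nondegenerate interval, its value there belongs to $V$. Indeed, consider the earliest point at which any of the functions begins a constant stretch at that value. By (∗), this point is not interior.

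For each function and each element of $V$, the preimage is empty or a closed interval. Cut at the endpoints of these intervals, of which there are at most $2N^2$. In the interior of each resulting part, a function is either constant with value in $V$, or avoids $V$. The functions of the second kind never have slope $0$ there, and satisfy (∗) among themselves. Apply the induction hypothesis to them. ∎

### 7.2 Proof of Lemma 1

Replace the actions of each tick state by a single self-loop, so that $F$ is given by the same formula at all states. The map $F$ is monotone and positively homogeneous, so multiplicative errors compose under iteration. For every vector $v$,
$$p\,e^{-nG(v)}\le F(e^{-nv})\le e^{-nG(v)}.\tag{1}$$

*Stabilization.* Since $x$ is nonnegative and vanishes outside $T$, we have $G(x)\ge x$. The iterates of $G$ therefore increase, and their entries are entries of $x$. Hence $x^\circ=G^{N^2}(x)$ is stable. By (1), $F^{N^2}(e^{-nx})$ is within a factor $p^{-N^2}$ of $e^{-nx^\circ}$.

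All further iterates vanish on the states where $x^\circ$ is infinite. Set $y=\infty$ on these states and delete them. By stability, every remaining action keeps a successor. Moreover, $x^\circ$ is still stable, and (1) still holds.

*One linear piece.* Let $v$ be finite and stable, with data $\chi,\pi,w$ from Lemma 7. Call $\tau\ge0$ *allowed* if $v(s)<v(s')$ implies $(v+\tau\chi)(s)\le(v+\tau\chi)(s')$. For allowed $\tau$, the vector $v+\tau\chi$ is constant on blocks and nondecreasing along their order. It is stable: $\pi$ never leads to a lower block, and by (b) every action has a successor in the same block or a lower one.

Put $z_k=nv+k\chi$, and let $k\le\tau n$. Then
$$F(w\,e^{-z_k})\ge w\,e^{-z_{k+1}}.$$
For an action with a successor in a lower block, this follows from (c) and $\chi\ge0$. For the other actions, it follows from (b).

In the other direction, let $A=\operatorname{diag}(e^\chi)P_\pi$. By (a), for every $U\ge0$,
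$$F(U e^{-z_k})\le P_\pi(Ue^{-z_k})\le(AU)\,e^{-z_{k+1}}.$$
The matrix $A$ is block triangular with spectral radius $1$, so its Jordan form gives $\|A^k\|=O((k+1)^N)$. Together these estimates yield
$$c^{-1}e^{-n(v+\tau\chi)}\le F^{\lfloor\tau n\rfloor}(e^{-nv})\le c\,n^Ne^{-n(v+\tau\chi)}\tag{2}$$
for all allowed $\tau\le1$. There are finitely many orderings and finitely many sets of deleted states, so one computable $c$ serves for all $v$.

*The trajectory.* Define $X(0)=x^\circ$. From a stable point $v$, move with velocity $\chi$ until two entries that differed in $v$ become equal. Then restart from the stable point $v'$ so reached, with its own data $\chi',\pi',w'$. Each move has positive duration.

We check (∗) at a restart. Let $K$ be a level set of $v'$; it is a union of old blocks. Let $D'$ be the lowest new block in $K$. The old policy $\pi$ never leads to a smaller value of $v'$. Hence (b) for $v'$ applies to $\pi$ on $D'$, and gives $(P_\pi|_{D'})\,w'\ge e^{-\chi'(D')}w'$. Consequently
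$$e^{-\min_K\chi'}\le\operatorname{sr}(P_\pi|_{D'})\le\operatorname{sr}(P_\pi|_K)=e^{-\min_K\chi},$$
which is (∗). At all other times, (∗) is trivial.

All slopes are negated logarithms of spectral radii of matrices $P_\pi|_D$. They lie in a finite subset of $\mathbb K$, whose size has a computable bound $m$. On an interval where all entries are linear, each pair of entries causes at most one restart. Lemma 8 therefore shows that every finite initial sequence of moves has length at most
$$J=N^2(2N^2+1)^m+1.$$
So $X$ is defined on all of $[0,1]$, and we set $y=X(1)$. Each restart time solves a linear equation in the current entries and slopes, which proves the claim about $\mathbb K$.

Finally, apply (2) to each move up to time $\tau^*=1-N^2/n$. This accounts for all but at most $J$ of the remaining $n-N^2$ iterations. By (1) and the stability of $X(\tau^*)$, the others change the result by a factor of at most $p^{-J}$. Also, $n\|X(1)-X(\tau^*)\|_\infty$ is at most $N^2$ times the largest slope. All these constants are computable and independent of $x$. ∎

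### 7.3 Proof of Lemma 2

For $g\in[0,1]^T$, let $\hat g\in[0,1]^S$ be $0$ at $u^*$, equal to $g$ on the rest of $T$, and $1$ outside $T$. A *route* from $u\in T$ is a path of positive length from $u$ to $u^*$ that does not visit $u^*$ in between. Its *fringe* is the set of all successors of its pairs. Define
$$Q(U)(u)=\min_{\text{routes from }u}\ \max_{s\text{ in the fringe}}U(s),\qquad \Phi_n(g)=Q(F^n(\hat g)).$$
Removing cycles shows that the minimum is attained by a route of length at most $N$. The map $\Phi_n$ is monotone, and $\Phi_n(cg)\ge c\,\Phi_n(g)$ for $0\le c\le1$.

*Exponents.* By Lemma 1, there is a monotone map $\Psi$ on $[0,\infty]^T$ such that $g_n\approx e^{-nx}$ implies $\Phi_n(g_n)\approx e^{-n\Psi(x)}$. It maps $(\mathbb K\cup\{\infty\})$-valued vectors to such vectors. Both $F$ and $Q$ commute with adding a constant, so $\Phi_n(\max(g,\varepsilon))\le\Phi_n(g)+\varepsilon$. Therefore
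$$\Psi(\min(x,\ell))\ge\min(\Psi(x),\ell)\qquad\text{for all }\ell\ge0.\tag{3}$$

Let $x_0=\infty$ and $x_{j+1}=\Psi(x_j)$, so that $\Phi_n^j(0)\approx e^{-nx_j}$ for each fixed $j$. This sequence is nonincreasing. We show that it stabilizes by the argument behind Dijkstra's algorithm [14].

Suppose that $x_{j+1}\ne x_j$. Let $\ell$ be the least new value among the entries that decrease, attained at $u_j$. Then $x_{j+1}\ge\min(x_j,\ell)$. By (3) and induction, $x_{i+1}\ge\min(x_i,\ell)$ for all $i\ge j$. So entry $u_j$ never changes again. The states $u_j$ are thus distinct, and $x=x_{|T|}$ is a fixed point of $\Psi$.

Nonzero entries of $\Phi_n^j(0)$ are at least $p^{jn}$. Hence the finite entries of $x$ are at most $N\ln(1/p)$.

*Lower bound.* Let $U=F^n(\hat h_n)$. Whenever a step of the task leads to a state $s$, at most $n$ steps are left in the round. The conditional probability of failure is then at least $U(s)$.

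Fix $u$, and put $\theta=Q(U)(u)$. Call a pair *dangerous* if it has a successor $s$ with $U(s)\ge\theta$. Every route from $u$ contains a dangerous pair, so a path that uses none fails. At the first use of one, the conditional probability of failure is at least $p\theta$. Thus $h_n\ge p\,\Phi_n(h_n)$. By induction, $h_n\ge p^j\Phi_n^j(0)$ for all $j$. Take $j=|T|$.

*Upper bound.* Let $g=e^{-nx}$ and $U_k=F^k(\hat g)$. Since $\Psi(x)=x$, we have $\Phi_n(g)\le n^Cg$ for $n\ge C$.

We first define a strategy that finishes a round. At $s\notin T$ with counter $k$, it lowers the counter to the least $k'$ with $U_{k'}(s)=U_k(s)$. If $k'=0$, it gives up. Otherwise it plays an action that attains the minimum defining $U_{k'}(s)$, and sets the counter to $k'-1$. Its expected cost from $s$ with counter $k$ is $U_k(s)$.

To see that this strategy is brisk, follow at each step a successor that minimizes $U_{k'-1}$. The values along this path do not increase, so a repeated state would contradict the minimality of $k'$. The path therefore ends within $N$ steps, and it has probability at least $p^N$.

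A *trial* from $u\in T$ follows a route of length at most $N$ that attains $Q(U_n)(u)$. If a random outcome leaves the route, the trial runs the finishing strategy with counter $n$ until it is at a tick state or gives up. We repeat trials until we reach $u^*$ or give up. The resulting strategy is brisk, and its rounds have length at most $n+N$.

Let $q(u,u')$ be the probability that a trial from $u$ ends at $u'\in T\setminus\{u^*\}$, and $q(u,\bot)$ the probability that it gives up. Then
$$q(u,\bot)+\sum_{u'}q(u,u')\,g(u')\le\Phi_n(g)(u)\le n^Cg(u).\tag{4}$$
Each trial reaches $u^*$ with probability at least $p^N$. Hence the total $q$-weight of all closed walks at a given state is at most $p^{-N}$.

Decompose a failing sequence of trials from $u_0$ at its last visit to $u_0$, then at its last visit to the next state, and so on. This bounds the probability of failure by
$$\sum_{k<N}\ \sum_{u_1,\dots,u_k}p^{-N(k+1)}\,q(u_0,u_1)\cdots q(u_{k-1},u_k)\,q(u_k,\bot),$$
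where $u_0,\dots,u_k$ are distinct. Applying (4) from right to left bounds each product of $q$'s by $n^{C(k+1)}g(u_0)$. Hence $h_{n+N}\le n^{C'}e^{-nx}$ for a computable $C'$. The bound on the finite entries of $x$ lets us absorb the shift from $n$ to $n+N$ into the constant. ∎

### 7.4 Proof of Lemma 3

(a) Let $s$ be a state of $E$ from which $T$ cannot be forced within $E$. Every action of $E$ at such a state has a successor of the same kind. Fix $n$. After each visit to $s$, with conditional probability at least $p^n$, the next $n$ steps either use a pair outside $E$ or avoid $T$.

By the conditional Borel–Cantelli lemma, this happens infinitely often on almost every path that visits $s$ infinitely often. If $\mathrm{Inf}=E$, pairs outside $E$ are used only finitely often. So some round has length at least $n$.

(b) Consider $n$ large enough that $r_n\le\eta_n<1$. Let $a_n(m)$ be the largest probability, over initial tick states and strategies within $E$, that the first $m$ rounds all have length at most $n$.

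In $m$ rounds, some tick state is returned to at least $m/|T|-1$ times. Each return without a longer round has conditional probability at most $1-r_n$. Hence
$$a_n(m)\le|T|\,(1-r_n)^{m/|T|-1}.$$
On the other hand, we can alternate an optimal strategy for $m$ rounds with a tour back to its initial state. This gives $a_n(jm)\ge\bigl(a_n(m)(1-\eta_n)\bigr)^j$. Take $j$-th roots and let $j\to\infty$ to obtain
$$a_n(m)\le\frac{e^{-m\,r_n/|T|}}{1-\eta_n}.\tag{5}$$

Fix a positive integer $c$, and let $b(t)=\lceil(\ln t)/\gamma(E)\rceil+c$ for $t\ge1$. Let $m_n$ be the number of $t$ with $b(t)=n$. By Proposition 1, $r_{b(t)}=\Omega(1/t)$, so $\sum_nm_nr_n=\infty$.

For large $n_0$, consider the event that all rounds $t$ with $b(t)\ge n_0$ take place, use only pairs of $E$, and have $L_t\le b(t)$. Its probability is at most $\prod_{n\ge n_0}a_n(m_n)$. This product is $0$ by (5), because $\sum_n\eta_n<\infty$. Take the union over $n_0$ and $c$. ∎

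### 7.5 Proof of Lemma 4

Number the rounds from $1$. We first find a constant $c$ and a strategy such that the following event $H$ has probability at least $1-\varepsilon/2$:
$$\mathrm{Inf}=E,\qquad L_j\le b(j)+c\ \text{ for all }j,\qquad\sup_j\frac{L_1+\dots+L_j}{j}<\infty.$$

Suppose that $E$ is forcing. In each round, play uniformly at random for up to $N$ steps, and then force a visit to $T$. Rounds have length at most $2N$. From any tick state, any given pair is used within $N$ steps with probability bounded away from zero. So $H$ holds almost surely with $c=2N$.

Otherwise, let $u^*$ be the base from Proposition 1, and put $n_j=b(j)+c$, where $c\ge C$. The strategy is a sequence of segments, each ending at $u^*$. A segment that starts in round $j$ is chosen as follows.

- If it is the first segment, or $n_j$ exceeds the value used by the previous tour, it is a tour to $u^*$. It gives up if it is unfinished after $n_j$ steps.
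- Otherwise, it is the brisk strategy of Proposition 1 for $n_j$.

As $b$ is nondecreasing, every round respects its bound. There is at most one tour for each value $n$, and at most one segment starts in each round. With $\gamma=\gamma(E)$, the probability that some segment fails is therefore at most
$$\sum_{n>c}\eta_n+\sum_jn_j^Ce^{-\gamma n_j}\ \le\ \sum_{n>c}\eta_n+(1+c)^Ce^{-\gamma c}\sum_jb(j)^Ce^{-\gamma b(j)}.$$
This is below $\varepsilon/2$ for large $c$. If no segment fails, there are infinitely many tours because $b$ is unbounded, and so $\mathrm{Inf}=E$.

In both kinds of segment, the next $N$ steps end the round or give up with probability bounded away from zero. The round lengths are thus stochastically dominated by independent copies of $N$ times a fixed geometric variable. The strong law of large numbers gives the last condition of $H$.

Now enlarge $c$ so that $H$ holds with supremum at most $c$, with probability at least $1-3\varepsilon/4$. For each $i\ge1$, choose a deadline $d_i\ge1$ such that the following has probability at most $\varepsilon2^{-i-2}$: the event $H$ holds, but some pair of $E$ is used fewer than $i$ times in the first $d_i$ steps.

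Abort when the strategy gives up, when a deadline is missed, or when the next step would violate one of the two bounds on steps. The probability of aborting is at most $\varepsilon$. A path that meets every deadline has $\mathrm{Inf}=E$. ∎

### 7.6 Proof of Lemma 5

Each $E\in\mathcal E$ equals $\mathrm{Inf}$ on some path of $\sigma$, so its largest priority is even. Hence $(\mathcal A,\mathcal E)$ is a frame.

*Viability.* From a given state, we play in $\mathcal A^{\rm jump}$ while maintaining a finite path $\xi$ of $\sigma$ that ends in the current state. Initially $\xi$ is any such path. We give positive probability to every action in the support of $\sigma(\xi)$, and extend $\xi$ by the step taken.

We also give positive probability to $\mathrm{jump}_E$ when two conditions hold. First, $\xi$ ends in $s_E$. Second, for every state $s'$ of $E$, some finite path of $\sigma$ properly extends $\xi$ by pairs of $E$ and ends in $s'$. After a jump to $s'$, we replace $\xi$ by such an extension.

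Along any infinite path, $\xi$ grows into a path of $\sigma$. The two paths differ only by finite segments within some $E$, each inserted just after a visit to $s_E$. Since $s_E$ has the largest priority of $E$, both paths have the same largest recurring priority. This proves (V1).

By (F1), every $\xi$ extends to a path of $\sigma$ with $\mathrm{Inf}=E$ for some $E\in\mathcal E$. At sufficiently late visits to $s_E$ on this path, both conditions for a jump hold. This proves (V2).

*Membership in the polytope.* We prove a statement that is needed again below.

(†) For any viable frame, let a strategy within $\mathcal A$ have an outcome $v$ supported in $\mathcal E$. Then $v\in\mathrm{Poly}(\mathcal A,\mathcal E)$.

By (V2), some $s_E$ is reachable within $\mathcal A$ from every state. So $\mathcal A^{\rm stop}$ has strategies that stop almost surely. Given $\theta\in\mathbb R^{\mathcal E}$, let $f(s)$ be the supremum of the expected reward of such strategies from $s$, where $\mathrm{stop}_E$ pays $\theta_E$. Then
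$$f(s_E)\ge\theta_E\quad\text{for }E\in\mathcal E,\qquad f(s)\ge\sum_{s'}\Delta(s,a,s')f(s')\quad\text{for }(s,a)\in\mathcal A.\tag{6}$$
Under the given strategy, $f$ of the current state is a bounded supermartingale. It converges almost surely, and on $\mathrm{Inf}=E$ its limit is $f(s_E)$. With $s_0$ the initial state,
$$\max_{q\in\mathrm{Poly}}\theta\cdot q=f(s_0)\ge\sum_Ev_E\,f(s_E)\ge\theta\cdot v.\tag{7}$$
As $\theta$ is arbitrary, (†) follows by separation.

*Relative interior.* Let $v$ be the outcome of $\sigma$, and suppose that $v$ maximizes $\theta$ over the polytope. Then equality holds throughout (7). Under $\sigma$, each $E\in\mathcal E$ and each pair of $\mathcal A$ has positive probability, so all inequalities in (6) are equalities.

Every strategy that stops almost surely then has expected reward $f(s_0)$. Thus every linear functional maximized at $v$ is constant on the polytope, which means that $v$ lies in its relative interior. ∎

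### 7.7 Proof of Lemma 6

For each state $s$, fix a finite-memory strategy $\rho_s$ of $\mathcal A^{\rm jump}$ that satisfies (V1) and (V2). It induces a finite Markov chain. By (V2), another jump occurs almost surely after every history. By (V1), the chain has no reachable cycle of non-tick states, since those have priority $1$. So there is a bound $d$ on the number of steps that any $\rho_s$ takes to reach a tick state.

Fix $q\in\mathrm{Poly}(\mathcal A,\mathcal E)$, an integer $\ell$, and $\varepsilon\in(0,1)$. Using the attempts of Lemma 4 for $b$ and $\varepsilon$, define a strategy of $\mathcal M$ in two phases.

1. For at most $\ell$ steps, follow a strategy of $\mathcal A^{\rm stop}$ that realizes $q$. If it selects $\mathrm{stop}_E$, run an attempt at $E$ instead.
2. If no stop was selected, or that attempt aborts, follow $\rho_s$ from the current state $s$. Whenever it selects $\mathrm{jump}_E$, run an attempt at $E$ instead. If the attempt aborts in $s'$, resume $\rho_s$ as if the jump had led to $s'$.

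*Parity.* If some attempt at $E$ never aborts, then $\mathrm{Inf}=E$, whose largest priority is even. Otherwise, a suffix of the path arises from a path of $\rho_s$ by replacing each $\mathrm{jump}_E$ with a nonempty finite path in $E$ from $s_E$. This preserves the largest recurring priority, which is even by (V1).

*Budget.* Attempts start at tick states, so each round contains steps of at most one attempt. If round $t$ is the $j$-th round of that attempt, then $j\le t$. Let $c$ be the largest constant from Lemma 4 over $\mathcal E$. On every path,
$$L_t\le\ell+b(t)+c+d,\qquad L_0+\dots+L_t\le\ell+(c+d)(t+1).$$
So the strategy keeps to $b$.

*Outcome.* Each attempt aborts with conditional probability at most $\varepsilon$, and in the second phase a further attempt is started almost surely. So almost surely some attempt never aborts. By (†), the outcome lies in the polytope. Its entry for $E$ is at least $1-\varepsilon$ times the probability that $\mathrm{stop}_E$ is selected in the first phase. It therefore tends to $q$ as $\ell\to\infty$ and $\varepsilon\to0$.

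The outcomes of these strategies are thus dense in the polytope. Their convex hull is a dense convex subset, so it contains the relative interior. Each point of the convex hull is realized by a private initial choice among finitely many of the strategies. Such a mixture still satisfies the parity condition surely and keeps to $b$. ∎
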